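\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Bb}{\mathbb B}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Nrm}[1]{\Bigl\lVert #1\Bigr\rVert}

\begin{document}

\begin{center}
{\large\bfseries Stochastic Approximation in Banach Spaces}\\[2mm]
{\large\bfseries Without Independence: The Role of Entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Karandikar and Rao showed that stochastic approximation with a contractive drift
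converges almost surely on every Banach space if the noise is independent and tight
and has suitable moments. We determine what is needed when the noise is only a
martingale difference sequence with a common law $\mu$ on a separable Banach space.
Tightness is then not enough, and entropy takes its place. For step sizes $O(1/n)$,
convergence holds on every such space if
$H_\mu(r)=-\int\log\mu(B(x,r))\,\mu(dx)$ is integrable over $(\eps,\infty)$ for each
$\eps>0$. For step sizes of exact order $1/n$ and symmetric $\mu$ in $L\log L$, this is
optimal: if the condition fails, an isometric copy of $\mu$ in $C[0,1]$ is the law of a
noise under which convergence has probability zero. For bounded symmetric $\mu$ on a
given space, and step sizes $\beta_n$ with $\sum e^{-c/\beta_n}<\infty$ for all $c>0$,
we give a necessary and sufficient series test. All such laws pass it if and only if
the space is superreflexive.
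\end{abstract}

\section{Introduction}

Let $\Bb$ be a separable real Banach space and let $G:\Bb\to\Bb$ have a unique zero
$x^*$. A typical case is $G(x)=x-F(x)$ with $F$ a contraction. If the values of $G$ are
available only with errors $W_1,W_2,\dots$, the method of Robbins and Monro \cite{RM}
looks for $x^*$ through the recursion
\[X_{n+1}=X_n-\beta_n\bigl(G(X_n)+W_{n+1}\bigr),\]
where the step sizes $\beta_n$ tend to zero and have infinite sum. For $G(x)=x$ and
$\beta_n=1/(n+1)$ we get $X_n=-(W_1+\dots+W_n)/n$, so the question of convergence
contains the Strong Law of Large Numbers.

The usual assumption on the errors is that they are martingale differences. Together
with moment conditions, this gives almost sure convergence in finite dimensions
(see \cite[Theorem 8]{KRV} and \cite{NNNM} for recent results) and in $p$-uniformly
smooth spaces \cite[Theorem 3]{KR1}. In \cite{KR2}, Karandikar and Rao removed all
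conditions on the space, for errors that are \emph{independent} and \emph{tight}.
Identically distributed errors are automatically tight. Their proof uses tightness to
replace the noise by a finite dimensional one, up to a remainder of small mean.

In this article we ask how far that theorem extends to martingale differences with a
common law $\mu$. The following example shows the obstacle. Let $\mu$ be the law of
$\pm e_J$ in $\ell^1$, with a fair sign and with $\P(J=j)$ proportional to
$1/(j\log^2j)$, $j\ge2$. The tail $\{J>N^2\}$ has mass of order $1/\log N$. At each time
$N=2^k$, toss a coin with this probability of heads. Draw the next $N$ errors from the
tail if it shows heads, and from the complement of the tail otherwise. Every error
still has law $\mu$. But heads occurs infinitely often, and after heads the errors
typically fall on distinct coordinates and do not cancel. The reason that heads recurs
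is that $J$ has infinite Shannon entropy.

Our main result is that, for step sizes of order $1/n$, entropy is the only obstacle.
One integral condition on $\mu$ gives convergence on all separable Banach spaces. Among
symmetric laws it is the weakest such condition that passes to Lipschitz images. Our
second result fixes the space, allows general step sizes, and decides the question for
every bounded symmetric law.

The closest earlier work is by Elton \cite{Elton}. He proved that averages of
identically distributed real martingale differences in $L\log L$ converge to zero almost
surely. He also proved that every centred integrable law outside $L\log L$ is the common
law of martingale differences whose averages diverge almost surely. On the line our
condition is exactly $L\log L$. If only a bound on the differences is prescribed, the
strong law is governed by superreflexivity (Pisier \cite{Pisier}) and, for general
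function classes, by sequential Rademacher complexity (Rakhlin, Sridharan and Tewari
\cite{RST}). Recent work on other forms of dependence in Banach spaces includes
\cite{Neri} on pairwise independence and \cite{ST} on convergence in mean. We claim no
priority for the mere existence of a vector-valued counterexample. To our knowledge, the
entropy criterion and the series test are new, even as laws of large numbers.

\section{Main Results}

We work in the setting of \cite{KR2}. The Borel map $G$ satisfies, for some $\tau>0$ and
$0\le\rho<1$,
\begin{equation}\label{G}
\nrm{x-x^*-\tau G(x)}\le\rho\nrm{x-x^*}\qquad\forall x\in\Bb .
\end{equation}
The step sizes are constants with
\begin{equation}\label{step}
0<\beta_n\le1,\qquad \beta_n\to0,\qquad \textstyle\sum_{n\ge0}\beta_n=\infty .
\end{equation}
The Borel multipliers $\lambda_n:\Bb^{n+1}\to\R$ satisfy, for some $K>0$,
\begin{equation}\label{lam}
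|\lambda_n(u_0,\dots,u_n)|\le K\bigl(1+\max_{i\le n}\nrm{u_i}\bigr).
\end{equation}
Starting from a point $X_0=x_0$, we set
\begin{equation}\label{SA}
X_{n+1}=X_n-\beta_n\bigl(G(X_n)+\lambda_n(X_0,\dots,X_n)W_{n+1}\bigr).
\end{equation}
Conditions \eqref{G}--\eqref{SA} are in force throughout.

Let $\mu$ be a Borel probability measure on $\Bb$ with $\kappa=\int\nrm x\,d\mu<\infty$
and mean zero. A \emph{$\mu$-noise} is a sequence $\{W_n:n\ge1\}$, adapted to some
filtration $(\F_n)$, such that each $W_n$ has law $\mu$ and $\E[W_{n+1}\mid\F_n]=0$ for
$n\ge0$. For given step sizes, we say that
\begin{itemize}
\item $\mu$ is \emph{good} if $X_n\to x^*$ almost surely for every $\mu$-noise and all
$G$, $\{\lambda_n\}$ and $x_0$;
\item a noise is \emph{destructive} if, with $\lambda_n\equiv1$, we have
$\P(X_n\to x^*)=0$ for all $G$ and $x_0$.
\end{itemize}
Write $B(x,r)$ for the closed ball and put
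\[H_\mu(r)=\int\log\frac1{\mu(B(x,r))}\,\mu(dx).\]
The entropy condition is
\begin{equation}\tag{E}\label{E}
\int_\eps^\infty H_\mu(r)\,dr<\infty\qquad\forall\eps>0 .
\end{equation}

\begin{theorem}\label{T1}
Let $\mu$ be as above, on an arbitrary separable Banach space $\Bb$, and let $c,D$ be
positive constants.
\begin{itemize}
\item[(a)] If $\beta_n\le D/n$ for $n\ge1$ and \eqref{E} holds, then $\mu$ is good.
\item[(b)] Suppose that $c/n\le\beta_n\le D/n$ for $n\ge1$, that $\mu$ is symmetric with
$\int\nrm x\log^+\nrm x\,d\mu<\infty$, and that \eqref{E} fails. Then there is an odd,
distance preserving map $\Theta:\Bb\to C[0,1]$ for which a destructive
$\Theta_*\mu$-noise exists.
\item[(c)] Let $\beta_n=1/(n+1)$ and let $\mu$ be symmetric. Then \eqref{E} holds if and
only if $f_*\mu$ is good for every Lipschitz map $f$ from $\Bb$ into a separable Banach
space with $\int f\,d\mu=0$.
\end{itemize}
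\end{theorem}

\begin{remark}
For bounded $\mu$, condition \eqref{E} says that $H_\mu(\eps)<\infty$ for all $\eps>0$.
This is the same as finiteness of the $\eps$-entropy of Posner, Rodemich and Rumsey
\cite{PRR}: for each $\eps$ there is a countable partition into sets of diameter at most
$\eps$ with finite Shannon entropy. Indeed, the entropy of such a partition dominates
$H_\mu(\eps)$. Conversely, Step 1 in Section 4 gives partitions whose index has a finite
logarithmic moment, and hence finite entropy.
\end{remark}

\begin{remark}
By Lemma \ref{L-ent} below, \eqref{E} implies $L\log L$, and it follows from
\begin{equation}\label{Eprime}
\int(1+\nrm x)\log\frac1{\mu(B(x,\eps))}\,\mu(dx)<\infty\qquad\forall\eps>0 .
\end{equation}
In $\R^d$, $L\log L$ implies \eqref{Eprime}, so \eqref{E} is Elton's condition there. To
see this, tile $\R^d$ by congruent cubes $Q$ of diameter $\eps$ and let
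$|Q|=2+\sup_Q\nrm x$. Cubes with $\mu(Q)\ge|Q|^{-2d-4}$ contribute at most
$(2d+4)\sum\mu(Q)|Q|\log|Q|$. The others contribute at most $2\sum|Q|^{-d-1}$, since
$u\log(1/u)\le2\sqrt u$.
\end{remark}

\begin{remark}
Every centred Gaussian law satisfies \eqref{Eprime}. Let $\delta=\mu(B(0,\eps/2))>0$. If
$x$ is within $\eps/2$ of a vector of Cameron--Martin norm at most $t$, then
$\mu(B(x,\eps))\ge\delta e^{-t^2/2}$. By the Gaussian isoperimetric inequality, such $x$
have measure at least $\Phi(\Phi^{-1}(\delta)+t)$, where $\Phi$ is the standard normal
distribution function (see \cite{Bog} for both facts). So the logarithm in
\eqref{Eprime} has all moments. Thus, for steps $O(1/n)$, the theorem for i.i.d.\
Gaussian noise in \cite{KR1} holds for all martingale differences with a common Gaussian
law.
\end{remark}

We now fix the space and take $\mu$ on its closed unit ball. Let $\eta_1,\eta_2,\dots$ be
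independent fair signs. A \emph{tree of depth $n$ in $A$} is a sequence of $A$-valued
functions $x_i=x_i(\eta_1,\dots,\eta_{i-1})$, $1\le i\le n$. As in \cite{RST}, let
\[R_n(A)=\sup\E\Nrm{\sum_{i=1}^n\eta_ix_i},\]
where the supremum is over these trees and $R_n(\emptyset)=0$. For $t\ge1$ put
\[q(t,\eps)=\inf\{1-\mu(A):\ R_n(A)\le\eps n\text{ for some integer }n\in[1,t]\},\]
where $A$ runs over Borel subsets of the unit ball. This is the mass that has to be
discarded before cancellation sets in within $t$ steps. It is nonincreasing in $t$.

Let $t_n=\sum_{i<n}\beta_i$ and $I_k=\{n:k\le t_n<k+1\}$ for $k\ge0$. These
\emph{windows} are nonempty finite intervals, and $\sigma_k=\sum_{n\in I_k}\beta_n$
satisfies $\sigma_k\le2$ and $\sigma_k\to1$. For $0<\eps<1/2$, add up the steps of $I_k$
in decreasing order, and let $b_k(\eps)$ be the step at which the sum first exceeds
$\eps$. For the finitely many $k$ where it never does, put $b_k(\eps)=1$. The test is
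\begin{equation}\tag{T}\label{T}
\sum_kq\bigl(1/b_k(\eps),\eps\bigr)<\infty\qquad\forall\eps\in(0,\tfrac12).
\end{equation}
For nonincreasing steps and large $k$, $b_k(\eps)$ lies between the steps of $I_{k+1}$
and those of $I_{k-1}$. So in that case \eqref{T} is equivalent to
\begin{equation}\label{Tmon}
\sum_n\beta_n\,q(1/\beta_n,\eps)<\infty\qquad\forall\eps\in(0,\tfrac12).
\end{equation}
We will also use the following condition, which is weaker than $\sum\beta_n^2<\infty$:
\begin{equation}\label{exp}
\textstyle\sum_ne^{-c/\beta_n}<\infty\qquad\forall c>0 .
\end{equation}

\begin{theorem}\label{T2}
Let $\mu$ be a mean zero law on the unit ball of $\Bb$.
\begin{itemize}
\item[(a)] If \eqref{exp} and \eqref{T} hold, then $\mu$ is good.
\item[(b)] If $\mu$ is symmetric and \eqref{T} fails, then a destructive $\mu$-noise
exists.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C}
\begin{itemize}
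\item[(a)] If $\Bb$ is superreflexive and \eqref{exp} holds, then every mean zero law on
the unit ball is good. If $\Bb$ is not superreflexive, then for every sequence of step
sizes there is a symmetric law $\mu$ on the unit ball with a destructive $\mu$-noise.
\item[(b)] Let $\Bb=\ell^1$, let $\mu\{e_j\}=\mu\{-e_j\}=p_j/2$ with
$p_1\ge p_2\ge\cdots$, and let $\beta_n=(n+1)^{-a}$. Then $\mu$ is good if and only if
\[\sum_jp_j\,j^{1/a-1}<\infty\quad(0<a<1),\qquad\qquad
\sum_jp_j\log j<\infty\quad(a=1).\]
\end{itemize}
\end{corollary}

\begin{remark}
The first sentence of (a) is essentially contained in \cite{Pisier}. The second shows
that independence cannot be weakened to the martingale property in any of the conditions
$(J1)$--$(J3)$ of \cite{KR2}, on any space that is not superreflexive. Taking $p_j$
proportional to $j^{-1/a}$ in (b) shows that the bound $D/n$ in Theorem \ref{T1}(a)
cannot be replaced by $Dn^{-a}$ for any $a<1$.
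\end{remark}

The proofs rest on three deterministic lemmas, which we give first.

\section{Deterministic sequences}

For a sequence $z=\{z_n:n\ge1\}$ in $\Bb$, let
\[\omega_k(z)=\max_{m\in I_k}\Nrm{\sum_{n\in I_k,\ n\le m}\beta_nz_{n+1}}.\]
The condition $\omega_k(z)\to0$ is that of Kushner and Clark \cite{KC}. The treatment of
the running maximum in the next lemma follows \cite{KR1,KR2}.

\begin{lemma}\label{L-conv}
Let $x_{n+1}=x_n-\beta_n(G(x_n)+\phi_nz_{n+1})$, where
$\phi_n=1+\max_{i\le n}\nrm{x_i}$. If $\omega_k(z)\to0$, then $x_n\to x^*$.
\end{lemma}

\begin{proof}
Put $\gamma_n=\beta_n/\tau$ and $n_k=\min I_k$. Choose $k_0$ such that $\sigma_k\ge1/2$
for $k\ge k_0$ and $\gamma_n\le1$ for $n\ge n_{k_0}$. Let $s_{n_{k_0}}=0$ and
$s_{n+1}=(1-\gamma_n)s_n-\beta_n\phi_nz_{n+1}$. For $k\ge k_0$ and $m\in I_k$,
\[s_{m+1}=\Bigl[\prod_{n=n_k}^m(1-\gamma_n)\Bigr]s_{n_k}
-\sum_{n=n_k}^m\theta_n\beta_nz_{n+1},\qquad
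\theta_n=\phi_n\prod_{j=n+1}^m(1-\gamma_j).\]
The $\theta_n$ are nonnegative, nondecreasing and at most $\phi_m$. By summation by
parts, the last sum has norm at most $2\phi_m\omega_k(z)$. Hence $u_n=\nrm{s_n}/\phi_n$
satisfies
\[u_{m+1}\le u_{n_k}+2\omega_k(z),\qquad
u_{n_{k+1}}\le e^{-1/(2\tau)}u_{n_k}+2\omega_k(z),\]
and so $u_n\to0$.

Let $y_n=x_n-x^*-s_n$. Then
$y_{n+1}=(1-\gamma_n)y_n+\gamma_n(x_n-x^*-\tau G(x_n))$, and \eqref{G} gives
\begin{equation}\label{y}
\nrm{y_{n+1}}\le(1-\gamma_n)\nrm{y_n}+\gamma_n\rho\nrm{x_n-x^*}.
\end{equation}
By induction, $\nrm{y_n}\le\nrm{y_{n_{k_0}}}+\nrm{x^*}+\rho\phi_n$. Thus
$\nrm{x_n}\le\text{const}+(\rho+u_n)\phi_n$. If $\phi_n$ were unbounded, this would fail
at large $n$ with $\phi_n=1+\nrm{x_n}$. So $\phi_n$ is bounded and $s_n\to0$. Now
$L=\limsup\nrm{x_n-x^*}=\limsup\nrm{y_n}$ is finite. From \eqref{y} and
$\sum\gamma_n=\infty$ we get $L\le\rho L$, so $L=0$.
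\end{proof}

In \eqref{SA}, $\psi_n=\lambda_n/(K\phi_n)$ is $\F_n$-measurable and $|\psi_n|\le1$.
Therefore $\mu$ is good as soon as
\begin{equation}\label{goal}
\omega_k\bigl(\{\psi_nW_{n+1}\}\bigr)\to0\quad\text{almost surely}
\end{equation}
for every $\mu$-noise and every adapted sequence with $|\psi_n|\le1$.

\begin{lemma}\label{L-div}
Let $\Lambda_k$ be disjoint intervals of nonnegative integers with
$\sup_k\sum_{n\in\Lambda_k}\beta_n<\infty$. If $x_{n+1}=x_n-\beta_n(G(x_n)+z_{n+1})$ and
$x_n\to x^*$, then $\sum_{n\in\Lambda_k}\beta_nz_{n+1}\to0$.
\end{lemma}

\begin{proof}
For $\Lambda_k=[i,j]$ the sum equals $x_i-x_{j+1}-\sum_{n\in\Lambda_k}\beta_nG(x_n)$, and
\eqref{G} gives $\nrm{G(x_n)}\le2\nrm{x_n-x^*}/\tau$.
\end{proof}

By the Borel--Cantelli lemma, a noise is therefore destructive if the sums
$\sum_{n\in\Lambda_k}\beta_nW_{n+1}$ are independent and, for some $\delta>0$,
\begin{equation}\label{BC}
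\sum_k\P\Bigl(\Nrm{\sum_{n\in\Lambda_k}\beta_nW_{n+1}}\ge\delta\Bigr)=\infty .
\end{equation}

The third lemma smooths the norm along the directions in a set $A$. Backward induction of
this kind goes back to Pisier and Burkholder; see \cite{PisierBook,FRS}.

\begin{lemma}\label{L-smooth}
Let $A$ be a nonempty subset of the unit ball with $R_n(A)\le\eps n$, and let
$0<b\le1/n$. There is a convex $1$-Lipschitz function $U$ on $\Bb$ such that, for all
$y\in\Bb$, $x\in A$ and $|s|\le b$,
\[\nrm y\le U(y)\le\nrm y+\eps,\qquad U(y+sx)+U(y-sx)-2U(y)\le2\eps|s| .\]
\end{lemma}

\begin{proof}
Let $V_0(y)=\nrm y$ and $V_{j+1}(y)=\sup_{x\in A}\frac12(V_j(y+x)+V_j(y-x))$. Each $V_j$
is convex and $1$-Lipschitz, and convexity gives $V_j\le V_{j+1}$. By induction, $V_j(y)$
is the supremum of $\E\nrm{y+\sum\eta_ix_i}$ over trees of depth $j$ in $A$. So
$\nrm y\le V_j(y)\le\nrm y+\eps n$ for $j\le n$. For $V=\frac1n\sum_{j<n}V_j$ and
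$x\in A$,
\[V(y+x)+V(y-x)-2V(y)\le\tfrac2n\bigl(V_n(y)-V_0(y)\bigr)\le2\eps .\]
The function $s\mapsto V(y+sx)+V(y-sx)-2V(y)$ is even, convex and zero at $0$. It is
therefore at most $2\eps|s|$ on $[-1,1]$. Take $U(y)=bV(y/b)$.
\end{proof}

The proof also shows that $R_n(A)=V_n(0)$ is nondecreasing in $n$. It is subadditive in
$n$ by the triangle inequality.

\section{Proof of Theorem \ref{T1}}

We may assume $\kappa>0$. We begin with two estimates on the measure of balls.

\begin{lemma}\label{L-ent}
For every $x$ we have $\mu(B(x,\nrm x+2\kappa))\ge1/2$ and
\begin{equation}\label{far}
\int_{\nrm x+2\kappa}^\infty\log\frac1{\mu(B(x,r))}\,dr\le2\kappa .
\end{equation}
Further, \eqref{E} implies $\int\nrm x\log^+\nrm x\,d\mu<\infty$.
\end{lemma}

\begin{proof}
For $r\ge\nrm x+2\kappa$, Markov's inequality gives
$1-\mu(B(x,r))\le\mu\{y:\nrm y>r-\nrm x\}\le1/2$. Since $-\log(1-u)\le2u$ on $[0,1/2]$,
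integration gives \eqref{far}. For $r\le\nrm x/2$, the same inequality gives
$\mu(B(x,r))\le2\kappa/\nrm x$. Hence
\[\int_1^\infty H_\mu(r)\,dr\ge
\int\Bigl(\frac{\nrm x}2-1\Bigr)^+\log^+\frac{\nrm x}{2\kappa}\,d\mu.\qedhere\]
\end{proof}

Steps 1 and 2 prove (a), Steps 3--5 prove (b), and Step 6 proves (c). We use Shannon's
random codebooks (compare \cite{DL}). Chaining and separated samples are used as in
Dudley's study of empirical measures \cite{Dudley}.

\textbf{Step 1: a decomposition for each window.}\\
Assume \eqref{E}. Fix $\eps>0$ and let $r_l=2^l\eps$ for $l\ge0$. As $H_\mu$ is
nonincreasing,
\begin{equation}\label{sumH}
\sum_lr_lH_\mu(r_l)\le2\int_{\eps/2}^\infty H_\mu(r)\,dr<\infty .
\end{equation}
Put $a_{l,0}=0$. Given points $a_{l,1},a_{l,2},\dots$, let $J_l(x)$ be the least $j\ge0$
with $\nrm{x-a_{l,j}}\le r_l$. If these points are drawn independently from $\mu$, then
$J_l(x)$ is at most a geometric variable with mean $1/\mu(B(x,r_l))$. By Jensen's
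inequality and Fubini's theorem, we can thus fix the points so that
\begin{equation}\label{code}
\int\log^+J_l\,d\mu\le H_\mu(r_l).
\end{equation}
Let $\pi_l(x)=a_{l,J_l(x)}$ and $\Delta_l=\pi_l-\pi_{l+1}$. Since $\pi_l(x)=0$ when
$\nrm x\le r_l$, for $\mu$-almost every $x$ we have
\[\nrm{\Delta_l(x)}\le3r_l\Ind_{\{\nrm x>r_l\}},\qquad
x=e(x)+\sum_l\Delta_l(x),\qquad\nrm{e(x)}\le\eps,\]
where $e(x)=x-\pi_0(x)$ and the sum is finite. With $M_k=e^{k/(6D)}$, let
\[g_k=\sum_l\Delta_l\,\Ind_{\{\max(2^l,J_l,J_{l+1})\le M_k\}},\qquad
h_k=\sum_l\Delta_l-g_k .\]
Then $\nrm{g_k}\le6\eps M_k$, and $g_k$ takes values in a subspace of dimension at most
$(2+\log_2M_k)M_k\le2M_k^2$. A given term $\Delta_l(x)$ enters $h_k(x)$ for at most
$1+6D(l+\log^+J_l(x)+\log^+J_{l+1}(x))$ values of $k$. By \eqref{code},
\begin{equation}\label{h}
\sum_k\int\nrm{h_k}\,d\mu\le\sum_l3r_l\Bigl[(1+6Dl)\,\mu\{\nrm x>r_l\}
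+6D\bigl(H_\mu(r_l)+H_\mu(r_{l+1})\bigr)\Bigr].
\end{equation}
This is finite by \eqref{sumH} and the $L\log L$ bound of Lemma \ref{L-ent}.

\textbf{Step 2: convergence.}\\
For $n\in I_k$ write $W_{n+1}=(e+g_k+h_k)(W_{n+1})$. From each of the three terms
subtract its conditional expectation given $\F_n$; these expectations add up to zero.
Multiply by $\psi_n$, and let $\omega_k^e,\omega_k^g,\omega_k^h$ be the resulting window
maxima.

Clearly $\omega_k^e\le2\eps\sigma_k\le4\eps$. Also $\E\,\omega_k^h\le4\int\nrm{h_k}\,d\mu$,
so $\omega_k^h\to0$ almost surely by \eqref{h}.

For $n\in I_k$ with $k\ge1$ we have $k\le t_n\le1+D(1+\log n)$. Hence
$\beta_n\le D'e^{-k/D}$ for a constant $D'$. By John's theorem, the subspace containing
the values of $g_k$ has a Euclidean norm with $\nrm y\le|y|\le\sqrt2M_k\nrm y$. Doob's
inequality and the orthogonality of martingale differences give
\[\E(\omega_k^g)^2\le4\cdot2M_k^2\,(6\eps M_k)^2\sum_{n\in I_k}\beta_n^2
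=O\bigl(M_k^4e^{-k/D}\bigr)=O\bigl(e^{-k/(3D)}\bigr).\]
So $\omega_k^g\to0$ almost surely, and the upper limit in \eqref{goal} is at most
$4\eps$. Letting $\eps\to0$ along a sequence proves (a).

\textbf{Step 3: the map $\Theta$.}\\
We use an odd version of the Arens--Eells embedding \cite{AE}. Let $\mathcal K$ be the
set of odd $1$-Lipschitz functions $\Bb\to\R$. It is compact and metrizable under
pointwise convergence. Define $\Theta(x)\in C(\mathcal K)$ by $\Theta(x)(f)=f(x)$. The map
$\Theta$ is odd. It preserves distances because $\mathcal K$ contains the unit ball of
$\Bb^*$. By the Banach--Mazur theorem we may regard $C(\mathcal K)$ as a subspace of
$C[0,1]$.

Suppose that finitely many points $x_i$ and numbers $v_i\ge0$ satisfy
\begin{equation}\label{sep}
v_i\le4\nrm{x_i},\qquad\nrm{x_i\pm x_j}\ge v_i\quad(j\ne i).
\end{equation}
Then $f(\pm x_i)=\pm v_i/4$ is well defined and $1$-Lipschitz on $\{\pm x_i\}$. Extend it
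to a $1$-Lipschitz function on $\Bb$ and take the odd part. This gives an element of
$\mathcal K$ with the same values at the $x_i$. Hence, for all weights $w_i\ge0$,
\begin{equation}\label{nocancel}
\Nrm{\sum_iw_i\Theta(x_i)}\ge\frac14\sum_iw_iv_i .
\end{equation}

\textbf{Step 4: the size of the thinly populated part.}\\
Assume the hypotheses of (b), and take $\eps\in(0,1]$ with
$\int_\eps^\infty H_\mu=\infty$. For $k\ge1$ let
\[d_k(x)=\inf\{r>0:\mu(B(x,r))\ge16^{-k}\}.\]
This function is even and $1$-Lipschitz, and $d_k(x)\le\nrm x+2\kappa$. The open ball
about $x$ of radius $d_k(x)$ has measure at most $16^{-k}$. Since $\log16<3$,
\[\log\frac1{\mu(B(x,r))}\le3+3\,\#\{k\ge1:r\le d_k(x)\}.\]
Together with \eqref{far}, this gives
\[\int_\eps^\infty\log\frac1{\mu(B(x,r))}\,dr
\le2\kappa+3(\nrm x+2\kappa)+3\sum_k(d_k(x)-\eps)^+ .\]
Therefore $\sum_k\int(d_k-\eps)^+d\mu=\infty$. On the other hand, the $L\log L$ assumption
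gives $\sum_k\int(d_k-2^k)^+d\mu<\infty$. So the functions
\[v_k=\min(d_k,2^k)\,\Ind_{\{d_k>\eps\}}\]
satisfy $\sum_k\int v_k\,d\mu=\infty$. Put $E_k=\{v_k>0\}$ and
$p_k=\min(1,\eps^{-1}\int v_k\,d\mu)$. As $v_k\ge\eps$ on $E_k$, we have
\[p_k\ge\mu(E_k),\qquad\textstyle\sum_kp_k=\infty .\]

Let $\delta$ be the distance from $0$ to the support of $\mu$. For large $k$ we have
$\mu(B(0,\delta+\eps/2))\ge16^{-k}$. On the support we then get
$d_k(x)\le\nrm x+\delta+\eps/2\le2\nrm x+\eps/2$, and hence $v_k(x)\le4\nrm x$.

Call $k$ \emph{active} if it is this large, $2^k\ge32/\eps$, and $p_k\ge2^{-k}$. The sum of
$p_k$ over active $k$ is still infinite.

\textbf{Step 5: the noise.}\\
Let $k$ be active, $N=2^k$ and $\Lambda_k=[N,2N)$. Define the symmetric probability
measures
\[\nu_k^0=\mu(\,\cdot\mid E_k^c),\qquad
\nu_k^1=\frac1{p_k}\mu(\,\cdot\cap E_k)+\Bigl(1-\frac{\mu(E_k)}{p_k}\Bigr)\nu_k^0 .\]
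(If $\mu(E_k)=1$, then $p_k=1$ and we take both to be $\mu$.) They satisfy
\[p_k\nu_k^1+(1-p_k)\nu_k^0=\mu,\qquad\nu_k^1\le N\mu,\qquad\int v_k\,d\nu_k^1\ge\eps .\]
Toss a coin with probability $p_k$ of heads. Draw $\xi_n$, $n\in\Lambda_k$, independently
from $\nu_k^1$ after heads and from $\nu_k^0$ after tails. Do this independently for all
active $k$, and draw all remaining $\xi_n$ independently from $\mu$. Set
$W_{n+1}=\Theta(\xi_n)$. Each $W_n$ has law $\Theta_*\mu$. Given the coins, the $W_n$ are
independent and symmetric. So they form a $\Theta_*\mu$-noise.

Condition on heads in $\Lambda_k$. For distinct $n,n'\in\Lambda_k$ and either sign,
\[\P\bigl(\nrm{\xi_n\pm\xi_{n'}}<v_k(\xi_n)\bigr)\le N\cdot16^{-k}=N^{-3}.\]
Thus the points $\xi_n$ and the numbers $v_k(\xi_n)$ satisfy \eqref{sep} except with
probability $2/N\le\eps/16$.

The sum $S=\sum_{n\in\Lambda_k}v_k(\xi_n)$ has independent terms in $[0,N]$, and
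$\E S\ge\eps N$. So $\operatorname{Var}S\le N\,\E S\le(\E S)^2/\eps$, and the
Paley--Zygmund inequality gives $\P(S\ge\eps N/2)\ge\eps/8$.

We have $\beta_n\ge c/(2N)$ on $\Lambda_k$. Using \eqref{nocancel} and removing the
conditioning, we obtain
\[\P\Bigl(\Nrm{\sum_{n\in\Lambda_k}\beta_nW_{n+1}}\ge\frac{c\eps}{16}\Bigr)
\ge\frac{\eps p_k}{16}.\]
The blocks are independent and $\sum_{n\in\Lambda_k}\beta_n\le D$. So \eqref{BC} holds,
and (b) follows.

\textbf{Step 6: Lipschitz images.}\\
If $f$ is $L$-Lipschitz with $L>0$, then $H_{f_*\mu}(Lr)\le H_\mu(r)$. So \eqref{E} passes
to $f_*\mu$, and (a) gives one direction of (c). Now suppose that \eqref{E} fails. If
$\mu$ is in $L\log L$, take $f=\Theta$ and apply (b). Otherwise take $f(x)=\nrm x-\kappa$.
Then $f_*\mu$ is a centred real law outside $L\log L$. By the theorem of Elton stated in
the Introduction, some $f_*\mu$-noise has almost surely divergent averages. Taking
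$G(x)=x$ and $\lambda_n\equiv1$ shows that $f_*\mu$ is not good.\qed

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C}}

A tree along which there is no cancellation gives a martingale whose differences have
varying laws, unrelated to $\mu$. The next lemma packs many such trees under the single
marginal $\mu$, and loses only a factor depending on $\eps$.

\begin{lemma}\label{L-pack}
Let $\mu$ be a symmetric law on the unit ball and let $0<\eps<1$. Let $m,N$ be integers
with $1\le m\le\eps N/8$, and let $w_1,\dots,w_m>0$ have sum $w$. Put
\[q=\inf\{1-\mu(A):A\text{ a Borel subset of the unit ball},\ R_N(A)\le\eps N\}.\]
Then there are martingale differences $Y_1,\dots,Y_m$, each with law $\mu$, such that
\[\P\Bigl(\Nrm{\sum_jw_jY_j}\ge\frac{\eps w}8\Bigr)\ge\frac{\eps q}{32}.\]
\end{lemma}

\begin{proof}
Assume $q>0$. Choose a finite family $\mathcal C$ of disjoint Borel subsets of the unit
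ball, each of positive measure and of diameter at most $\eps/4$, with total measure at
least $1-q/2$. Pick $a_C\in C$ for each $C\in\mathcal C$. Call a subfamily $\mathcal D$
\emph{rich} if its union has measure greater than $1-q$.

\emph{An experiment for each rich family.} If $\mathcal D$ is rich, its union has
$R_N>\eps N$. Replacing each point by the corresponding $a_C$, we get a tree $(x_i)$ of
depth $N$ in $\{a_C:C\in\mathcal D\}$ with $\E\nrm{\sum\eta_ix_i}>3\eps N/4$. Let
$f=f(\eta_1,\dots,\eta_N)$ be a norming functional for $\sum\eta_ix_i$. The numbers
$c_i=\E[\eta_if(x_i)]$ are at most $1$, and their sum exceeds $3\eps N/4$. So the indices
$i_1<\dots<i_L$ with $c_i\ge\eps/2$ number $L>\eps N/4\ge2m$. Define a probability vector
on $\mathcal D$ by
\[\pi(C)=\frac1L\sum_{l=1}^L\P(x_{i_l}=a_C).\]
Take $s$ uniform on $\{0,\dots,L-m\}$ and $\zeta_{j,C}$ with law $\mu(\,\cdot\mid C)$, all
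independent of each other and of the signs. For $1\le j\le m$ put
\[i(j)=i_{s+j},\qquad\xi_j=\zeta_{j,C}\ \text{ on }\{x_{i(j)}=a_C\},\qquad
Y_j=\eta_{i(j)}\xi_j .\]
This experiment has three properties.
\begin{itemize}
\item[(i)] $Y_j$ is $\xi_j$ times a fair sign that is independent of
$(Y_1,\dots,Y_{j-1},\xi_j)$. Indeed, given $s$ and the $\zeta$'s, that vector depends only
on the signs before $i(j)$.
\item[(ii)] The law of $\xi_j$ is at most $2\sum_C\pi(C)\mu(\,\cdot\mid C)$. This holds
because $s$ is uniform on $L-m+1\ge L/2$ values.
\item[(iii)] $\P(\nrm{\sum w_jY_j}\ge\eps w/8)\ge\eps/8$. Indeed,
$\E\nrm{\sum w_jY_j}\ge\sum w_j(\E c_{i(j)}-\eps/4)\ge\eps w/4$, and the norm never
exceeds $w$.
\end{itemize}

\emph{Packing the experiments.} Start with the masses $u(C)=\mu(C)$. As long as
$\mathcal D=\{C:u(C)>0\}$ is rich, take its experiment and its vector $\pi$, and replace
$u$ by $u-2\theta\pi$. Here $\theta>0$ is as large as possible subject to the masses
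staying nonnegative. Each round empties at least one set, so the procedure stops.

Let $\theta_1,\theta_2,\dots$ be the numbers used and let $\bar\theta\le1/2$ be their sum.
The final family is not rich, so the emptied sets have total measure at least $q/2$. Hence
$\bar\theta\ge q/4$.

Run the $r$th experiment with probability $\theta_r$. By (ii), the law of $\xi_j$
restricted to the event that some experiment is run is a measure $\nu_j\le\mu$ of mass
$\bar\theta$. With the remaining probability, draw the $\xi_j$ independently from
$(\mu-\nu_j)/(1-\bar\theta)$ and multiply them by independent fair signs to get the $Y_j$.

Now every $\xi_j$ has law $\mu$, and (i) still holds. So the $Y_j$ are martingale
differences, and they have law $\mu$ because $\mu$ is symmetric. By (iii), the required
event has probability at least $\bar\theta\eps/8\ge\eps q/32$.
\end{proof}

\textbf{Step 1: proof of Theorem \ref{T2}(a).}\\
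Fix $\eps\in(0,1/2)$ and write $b_k=b_k(\eps)$. By \eqref{T}, for all large $k$ there are
nonempty Borel sets $A_k$ and integers $N_k\le1/b_k$ with
\[R_{N_k}(A_k)\le\eps N_k,\qquad\textstyle\sum_k(1-\mu(A_k))<\infty .\]
Let $U$ be given by Lemma \ref{L-smooth} for $A_k$, $N_k$ and $b_k$. The steps of $I_k$
that exceed $b_k$ have sum at most $\eps$. They contribute at most $\eps$ to the window
maximum in \eqref{goal}.

Let $I_k'$ be the set of remaining indices. For $n\in I_k'$ put
$d_n=\beta_n\psi_nW_{n+1}$, and let $S_n$ be the sum of the $d_i$ with $i\in I_k'$, $i<n$.
Conditional Jensen's inequality gives $\E[U(S_n-d_n)\mid\F_n]\ge U(S_n)$. Therefore
\begin{align*}
\E[U(S_n+d_n)-U(S_n)\mid\F_n]
&\le\E[U(S_n+d_n)+U(S_n-d_n)-2U(S_n)\mid\F_n]\\
&\le2\eps\beta_n+2\beta_n\P(W_{n+1}\notin A_k\mid\F_n).
\end{align*}
Summing, and using $\nrm y\le U(y)$ and $U(0)\le\eps$, we get
\[\max_{n\in I_k'}\nrm{S_n+d_n}\le\eps+4\eps+2Z_k+M_k^* .\]
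Here $Z_k=\sum_{n\in I_k'}\beta_n\P(W_{n+1}\notin A_k\mid\F_n)$, and $M_k^*$ is the
maximum of the martingale part of $U(S_n+d_n)$, started at $0$.

Since $\E Z_k\le2(1-\mu(A_k))$, we have $Z_k\to0$ almost surely. The martingale has
increments bounded by $2\beta_n$, and $\sum_{n\in I_k'}4\beta_n^2\le8b_k$. The maximal
Azuma--Hoeffding inequality gives $\P(M_k^*\ge\eps)\le e^{-\eps^2/(16b_k)}$. This is
summable by \eqref{exp}, because $b_k$ is one of the steps of $I_k$. So the upper limit in
\eqref{goal} is at most $7\eps$ almost surely, and $\eps$ is arbitrary.

\textbf{Step 2: proof of Theorem \ref{T2}(b).}\\
Let the series in \eqref{T} diverge for $\eps$, and put $\delta=\eps/16$. Since
$b_k(\delta)\ge b_k(\eps)$ for large $k$, the numbers $q_k=q(1/b_k(\delta),\eps)$ have
infinite sum.

Take $k$ large and let $N=\lfloor1/b_k(\delta)\rfloor$; note that $N\to\infty$ with $k$.
Select the largest steps of $I_k$ until their sum first exceeds $\delta$. Their number $m$
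satisfies $(m-1)b_k(\delta)\le\delta$. Hence $m\le\delta(N+1)+1\le\eps N/8$ for large $k$.

Apply Lemma \ref{L-pack} with the selected steps, in chronological order, as weights. The
number $q$ of the lemma is at least $q_k$. Use $Y_1,\dots,Y_m$ as the errors $W_{n+1}$ at
the selected indices $n$. Do this independently in all large windows, and let all other
errors be independent with law $\mu$. The result is a $\mu$-noise.

The unselected errors of $I_k$ contribute an independent symmetric vector to the window
sum. Adding such a vector does not decrease the norm, with probability at least $1/2$.
Hence
\[\P\Bigl(\Nrm{\sum_{n\in I_k}\beta_nW_{n+1}}\ge\frac{\eps\delta}8\Bigr)
\ge\frac{\eps q_k}{64},\]
and \eqref{BC} holds with $\Lambda_k=I_k$.\qed

\begin{remark}
With this noise, the multipliers allowed by \eqref{lam} can make the iterates unbounded.
Take $G(x)=x$ and $\lambda_n=K\phi_n$ with $K>32/(\eps\delta)$. On the event that $\phi_n$
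has a finite limit $\phi$, summing \eqref{SA} over $I_k$ gives
$K\phi\nrm{\sum_{n\in I_k}\beta_nW_{n+1}}\le4\phi+o(1)$. So this event has probability
zero, that is, $\sup_n\nrm{X_n}=\infty$ almost surely.
\end{remark}

\textbf{Step 3: proof of Corollary \ref{C}(a).}\\
We use two classical facts, both proved in \cite{PisierBook}. First, if $\Bb$ is
superreflexive, there is $p>1$ such that $R_n(A)=O(n^{1/p})$ when $A$ is the unit ball
(Pisier \cite{Pisier}). Then $q(t,\eps)=0$ for large $t$, and Theorem \ref{T2}(a) applies.

Second, if $\Bb$ is not superreflexive, then $\Bb^*$ has the finite tree property (James
\cite{James}). That is, there is $\theta\in(0,1)$ such that for every $N$ the unit ball of
$\Bb^*$ contains a martingale $f_0,\dots,f_N$ with
\[f_i-f_{i-1}=\eta_ig_i(\eta_1,\dots,\eta_{i-1}),\qquad
\nrm{g_i}>\theta\text{ everywhere}.\]
Choose unit vectors $x_i(\eta_1,\dots,\eta_{i-1})$ with $g_i(x_i)>\theta$. Then
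\begin{equation}\label{tree}
\E\Nrm{\sum_i\eta_ix_i}\ge\E f_N\Bigl(\sum_i\eta_ix_i\Bigr)=\sum_i\E g_i(x_i)>\theta N .
\end{equation}
Let $\eps=\theta/4$. For $j\ge1$, choose an integer $N_j$ with $N_j\ge1/b_k(\eps)$ for all
$k\in[2^j,2^{j+1})$. Take such a tree of depth $N_j$, and let $\nu_j$ be the average of
the laws of its $x_i$. Let $\mu$ be the symmetrization of $\sum_j2^{-j}\nu_j$, so that
$\mu\ge2^{-j-1}\nu_j$.

Suppose that $A$ is nonempty and $R_n(A)\le\eps n$ for some $n\le N_j$. By monotonicity
and subadditivity, $R_{N_j}(A)\le2\eps N_j$. Replace the values of the tree that lie
outside $A$ by a fixed point of $A$. Then \eqref{tree} gives
$\theta<2\eps+2\nu_j(A^c)$, so $1-\mu(A)\ge2^{-j}\theta/8$. This bound also holds for
empty $A$. Thus every range $2^j\le k<2^{j+1}$ contributes at least $\theta/8$ to the
series in \eqref{T}, and Theorem \ref{T2}(b) applies.

\textbf{Step 4: proof of Corollary \ref{C}(b).}\\
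Let $\P(J=j)=p_j$. If $A$ meets $\{e_j,-e_j\}$ for at least $d$ values of $j$, then
$R_n(A)\ge\min(n,d)$. For $A=\{\pm e_j:j\le d\}$, comparison with the Euclidean norm gives
$R_n(A)\le\sqrt{dn}$. Taking $n=\lfloor t\rfloor$ and $d=\lfloor\eps^2n\rfloor$ for the
upper bound, we get
\[\P(J>\eps t)\le q(t,\eps)\le\P(J>\eps^2t/2)\qquad(t\ge1,\ 0<\eps<1).\]
So \eqref{Tmon} holds if and only if, for every $c>0$,
\[\E\sum_{1\le i<(J/c)^{1/a}}i^{-a}<\infty .\]
For large $J$ the inner sum is of order $J^{1/a-1}$ if $a<1$, and of order $\log J$ if
$a=1$. These step sizes satisfy \eqref{exp}, so Theorem \ref{T2} completes the proof.\qed

\end{document}
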